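# Free energies at fixed variance for bounded spins with rotationally invariant many-body interactions at high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** For spins coupled in pairs by a rotationally invariant matrix, only ring diagrams survive, order by order, in the large-$N$ free energy at fixed means and variances. We prove a non-perturbative version of this result that is not restricted to pairs. We consider $N$ spins in $[-1,1]$ with energy $H(Ox)$. Here $O$ is a Haar orthogonal matrix, and $H$ is any smooth function whose Hessian eigenvalues all lie in one interval of length $w<1$. With overwhelming probability, the interaction part of the free energy is that of Gaussian variables with the same means and the same average variance, simultaneously for all single-spin distributions. The error is $O(\sqrt{dN\ln N})$ for spins with $d$ values and $O((N^2\ln N)^{1/3})$ in general. This gives a convergent ring series for pair interactions and TAP equations for the whole class. Both bounds are essentially sharp for Ising spins: for every $w>1$ the uniform statement fails for some $H$, and for $w<1$ the error can be of order $\sqrt N$.

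## 1 Introduction

Models of spin glasses and of high-dimensional inference typically combine two ingredients: simple, non-Gaussian units, and an interaction that involves all of them. A convenient description of such a system is its free energy as a function of the means and variances of the units. Its minimum gives the partition function, and its stationarity conditions are equations of the type found by Thouless, Anderson and Palmer (TAP) [1].

The usual route to this function is the small-coupling expansion of Plefka [2] and of Georges and Yedidia [3]. Extending work of Parisi and Potters [4], Maillard et al. [5] conjectured that for rotationally invariant coupling matrices it reduces to a sum over simple cycles, up to $o(N)$. Kühn [6] completed their derivation by showing that cactus diagrams cancel at every order. That result concerns a formal power series and pair interactions. Convergence, and resummations for interactions of higher order, are left open in [6]. Moreover, to minimize the free energy one needs the formula at means and variances that depend on the couplings.

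We address these points together, for spins in $[-1,1]$. The ring formula can be read as saying that the interaction does not distinguish the spins from Gaussian variables. In this form it makes sense for any interaction, and it is an instance of the expectation-consistent approximation of Opper and Winther [7]. We prove it for every rotationally invariant Hamiltonian whose Hessian has its spectrum in a fixed interval of length $w<1$. The statement holds at finite $N$ and uniformly in the single-spin distributions. Within this class the constant $1$ is optimal. For Ising spins the error is optimal up to a factor $\sqrt{\ln N}$.

Earlier rigorous work treats particular interactions. For Ising spins with rotationally invariant pair couplings, the limiting free energy and the TAP equations were obtained at sufficiently high temperature in [8, 9, 10]. Fan, Misiakiewicz, Wang and Wen [11] proved the replica-symmetric limit for operator norm below $1/2$, which corresponds to $w<1$, and also treated soft spins. Limits at all temperatures have been obtained for Ising [12] and spherical [13] pair models, and for a spherical perceptron [14]. We do not enlarge the temperature range for these limits. For Gaussian mixed $p$-spin models, Subag [15] and Chen, Panchenko and Subag [16] computed a TAP free energy uniformly in the magnetization, with error $o(N)$. Our theorem assumes no polynomial, separable or Gaussian structure of the interaction.

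The proof uses no diagrams and no second moment. From [15, 16] we take the idea that the free energy of weakly correlated states concentrates well enough for a union bound over all magnetizations. We produce such states by a second-derivative test at an extremum, in the spirit of Mourrat's contact-point argument [17]. Concentration then upgrades an exponentially rare event to a typical one, as in Frieze's argument for random graphs [18].

Section 2 states and proves the theorem, with one Hessian computation deferred to the appendix. Section 3 treats pair interactions, higher-order interactions and the sharpness of the bounds. Section 4 discusses what remains open.

## 2 Methods

Let $\pi_1,\dots,\pi_N$ be probability measures on $[-1,1]$, let $H:\mathbb R^N\to\mathbb R$ be smooth, and let $O$ be Haar distributed on the orthogonal group. We study

$$W[j,k]=\ln\int e^{-H(Ox)+\sum_i(j_ix_i+k_ix_i^2)}\prod_i\pi_i(dx_i)\tag{1}$$

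and its Legendre transform

$$\Gamma[m,v]=\sup_{j,k}\Big\{\sum_i\big(j_im_i+k_i(v_i+m_i^2)\big)-W[j,k]\Big\}.\tag{2}$$

We write $\Gamma_0$ for (2) at $H=0$. We say that $H$ has *width at most $w$* if, for some $a_0\in\mathbb R$,

$$a_0\mathbb 1\preceq\nabla^2H(z)\preceq(a_0+w)\mathbb 1\qquad\text{for all }z.$$

A random Hamiltonian with a rotationally invariant law has the same distribution as $H(O\,\cdot)$ with $O$ independent of $H$. It is therefore covered by conditioning on $H$.

### 2.1 The Legendre transform at fixed single-spin distributions

It is simpler, and more general, to fix the whole distribution of every spin. Let $p=(p_1,\dots,p_N)$ be a family of laws on $[-1,1]$, which we identify with their product. We denote its means by $m_i$ and its variances by $v_i$, and set

$$s=\frac1N\sum_iv_i\le1,\qquad r=\sqrt{Ns}.$$

For a law $\mu$ on $[-1,1]^N$ we write $p_\mu$, $m_\mu$, $s_\mu$ for its marginals, mean and average variance. With $D$ the relative entropy, the interaction part of the free energy is

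$$\Gamma_V[p]=\inf_{\mu:\,p_\mu=p}\big\{D(\mu\|p)+\langle H(Ox)\rangle_\mu\big\}.\tag{3}$$

Its Gaussian counterpart, with $\gamma_s=\mathcal N(0,s\mathbb 1)$, is the deterministic function

$$\Phi(u,s)=\inf_\nu\big\{D(\nu\|\gamma_s)+\langle H(u+y)\rangle_\nu:\ \langle y\rangle_\nu=0,\ \langle|y|^2\rangle_\nu=Ns\big\},\tag{4}$$

with $\Phi(u,0)=H(u)$.

**Theorem 1.** *For each $0<w<1$ there is a constant $C$ such that the following holds for all $N\ge3$ and all $H$ of width at most $w$.*

*(a) Let $\mathcal A\subset[-1,1]$ have $d\ge2$ elements. With probability at least $1-N^{-N}$, all families $p$ of laws on $\mathcal A$ satisfy*

$$\big|\Gamma_V[p]-\Phi(Om,s)\big|\le C\sqrt{dN\ln N}.\tag{5}$$

*(b) With probability at least $1-N^{-N}$, all families $p$ of laws on $[-1,1]$ satisfy (5) with right-hand side $C(N^2\ln N)^{1/3}$.*

Let $\epsilon_N$ be the bound in (a) if all $\pi_i$ are supported on $\mathcal A$, and the bound in (b) otherwise. On the corresponding event,

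$$\big|\Gamma[m,v]-\Gamma_0[m,v]-\Phi(Om,s)\big|\le\epsilon_N\qquad\text{whenever }\Gamma_0[m,v]<\infty.\tag{6}$$

To see this, minimize $D(\mu\|\pi)+\langle H(Ox)\rangle_\mu$ at given moments $(m_i,v_i+m_i^2)$. The result is a convex function of these moments, and by the Gibbs variational principle (2) is its lower semicontinuous envelope. Since $D(\mu\|\pi)=D(p_\mu\|\pi)+D(\mu\|p_\mu)$, Theorem 1 gives (6) before taking envelopes. The bound passes to the envelopes because $\Phi$ is continuous, by (9) below.

#### Conventions

Adding a constant, a linear function or a multiple of $|z|^2$ to $H$ changes both terms in (5) by the same amount. We therefore assume

$$H(0)=0,\qquad\nabla H(0)=0,\qquad0\preceq\nabla^2H\preceq w\mathbb 1.\tag{7}$$

Both terms then lie in $[0,N/2]$. So we may suppose that $d\le N$ and that $N$ exceeds a constant depending on $w$. By conditioning on $\det O$ and absorbing a reflection into $H$, we may take $O\in SO(N)$.

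The symbols $\mathbb E$ and $\mathbb P$ refer to $O$, and $S$ is the Shannon entropy. Constants $C$ depend only on $w$ and may change from line to line. We put

$$\delta=1-w,\qquad B=\sqrt{8/\delta},\qquad\Delta=\sqrt{dN\ln N}.$$

Until Section 2.4.3 all spins take values in $\mathcal A$.

Rescaling $y$ in (4) gives

$$\Phi(u,s)=\inf_\xi\big\{D(\xi\|\gamma_1)+\langle H(u+ry/\sqrt N)\rangle_\xi:\ \langle y\rangle_\xi=0,\ \langle|y|^2\rangle_\xi=N\big\}.\tag{8}$$

Let $z,z'$ be coupled random vectors with means $u,u'$ and average variances $s,s'$. Suppose that $\langle|z|^2\rangle$ and $\langle|z'|^2\rangle$ are at most $\rho^2$, and that $\langle|z-z'|^2\rangle\le\varepsilon^2$. Then

$$|\langle H(z)\rangle-\langle H(z')\rangle|\le\rho\varepsilon,\qquad|\Phi(u,s)-\Phi(u',s')|\le\rho\varepsilon.\tag{9}$$

The first bound follows from $|\nabla H(z)|\le|z|$. The second follows by applying the first inside (8), since $|u-u'|^2+(r-r')^2\le\varepsilon^2$.

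### 2.2 Curvature of the free energy

#### 2.2.1 The Gaussian theory

The following lemma is proved in the appendix.

**Lemma 2.** *Let $u\in\mathbb R^N$ and $0<s\le1$. Then $\Phi$ is smooth near $(u,s)$. Put $\ell=\nabla_u\Phi$ and $\lambda=\frac2N\partial_s\Phi$. We have $0\le\lambda\le w$, and the infimum in (4) is attained at $\nu=e^{-V}\gamma_s$, where*

$$V(y)=H(u+y)-\Phi(u,s)-\ell\cdot y-\tfrac\lambda2(|y|^2-r^2).\tag{10}$$

*Regard $\Phi$ as a function of $(u,r)$. Its second derivative $\Phi''$ in a direction $(\dot u,\dot r)$ satisfies*

$$-\eta\,\dot r^2\le\Phi''\le w(|\dot u|^2+\dot r^2),\qquad\eta=\frac{\lambda(w-\lambda)}{1/s-\lambda}.\tag{11}$$

In particular, $\Phi$ is convex in $u$ at fixed $s$.

When a probability measure varies affinely, so do $u$ and $|u|^2+r^2$. Along such a path $r\ddot r=-|\dot u|^2-\dot r^2$. Since $\partial_r\Phi=\lambda r$, the second derivative along the path is

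$$\ddot\Phi=\Phi''-\lambda(|\dot u|^2+\dot r^2).\tag{12}$$

#### 2.2.2 Comparison with the entropy of the spins

For fixed $O$ and a shift $b\in\mathbb R^N$, define

$$\phi(p)=\Phi(b+Om,s).$$

Consider a path $p+t\dot p$, where each $\dot p_i$ has total mass zero and vanishes outside the support of $p_i$. The second derivative of $-S$ along it is the Fisher information

$$\mathcal F=\sum_{i,a}\frac{\dot p_i(a)^2}{p_i(a)}.$$

For every additive observable $g=\sum_ig_i(x_i)$, the Cauchy–Schwarz inequality gives

$$\Big(\frac d{dt}\langle g\rangle\Big)^2\le\mathcal F\operatorname{Var}_pg.\tag{13}$$

**Lemma 3.** *Along every such path, $|\ddot\phi|\le w\mathcal F$.*

*Proof.* If $s=0$ then $\dot p=0$, so let $s>0$. With $y=x-m$, we first show that

$$\operatorname{Var}_p\big(h\cdot y+\tfrac k2|y|^2\big)\le|h|^2+k^2r^2,\qquad\operatorname{Var}_p|y|^2\le4r^2(1-s).\tag{14}$$

For the first bound it suffices to prove $\operatorname{Var}g\le\langle g'^2\rangle$ for one spin and a polynomial $g$ of degree at most two. This is clear for linear $g$. Otherwise we may take $g=(x-c)^2$, whose values lie in $[\alpha^2,(\alpha+2)^2]$ for some $\alpha\ge0$. With $M=\langle g\rangle$, the Bhatia–Davis inequality [19] gives

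$$\operatorname{Var}g\le\big((\alpha+2)^2-M\big)(M-\alpha^2)=4M-\big(M-\alpha(\alpha+2)\big)^2\le4M=\langle g'^2\rangle.$$

For the second bound, take an independent copy $x_i'$ of $x_i$. Then

$$2\langle y_i^4\rangle+6v_i^2=\langle(x_i-x_i')^4\rangle\le4\langle(x_i-x_i')^2\rangle=8v_i.$$

So $\operatorname{Var}y_i^2\le4v_i(1-v_i)$. Summing over $i$ and using concavity proves (14).

Now apply (13) to the two observables in (14), with $h=\dot m$ and $k=\dot r/r$. This yields

$$|\dot m|^2+\dot r^2\le\mathcal F,\qquad\dot r^2\le(1-s)\mathcal F.$$

Since $\lambda(1-s)\le1-s\le1/s-\lambda$, we have $\eta(1-s)\le w-\lambda$. Equations (11) and (12) therefore give

$$-\lambda\mathcal F-(w-\lambda)\mathcal F\le\ddot\phi\le(w-\lambda)\mathcal F.\qquad\square$$

For $p'\ll p$, let $\mathcal R(p'|p)=\phi(p')-\phi(p)-\partial\phi(p)\cdot(p'-p)$ be the first-order Taylor remainder. Integrating Lemma 3 twice along the segment from $p$ to $p'$ gives

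$$|\mathcal R(p'|p)|\le wD(p'\|p).\tag{15}$$

#### 2.2.3 Minimizers are weakly correlated

We compare a trial state $\mu$ with the Gaussian prediction through

$$G(O,u,\mu)=D(\mu\|p_\mu)+\big\langle H\big(u+O(x-m_\mu)\big)\big\rangle_\mu-\Phi(u,s_\mu).$$

The centre $u$ is an independent variable here. The quantity to be estimated is

$$\Gamma_V[p]-\Phi(Om,s)=\min_{\mu:\,p_\mu=p}G(O,Om,\mu).\tag{16}$$

Call $\mu$ *$L$-regular* if, with $y=x-m_\mu$ and $r^2=Ns_\mu$,

$$\operatorname{Cov}_\mu(x)\preceq L^2\mathbb 1,\qquad\langle(|y|-r)^2\rangle_\mu\le L^2.$$

For $r>0$ we have $\langle(|y|-r)^2\rangle\le r^{-2}\operatorname{Var}|y|^2$. By (14), product measures are therefore $2$-regular.

**Lemma 4.** *Fix $O$, $b$, a product measure $q$ and $\alpha\in[0,\delta/2]$. Every minimizer of*

$$\mu\mapsto G(O,b+Om_\mu,\mu)+\alpha D(p_\mu\|q)$$

*among the laws $\mu\ll q$ is $B$-regular.*

*Proof.* The functional equals

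$$-S(\mu)+S(p_\mu)+\langle H(b+Ox)\rangle_\mu-\phi(p_\mu)+\alpha D(p_\mu\|q).$$

For an additive observable $g$, perturb the minimizer to $(1+t(g-\langle g\rangle_\mu))\mu$. Let $\mathcal F$ be the Fisher information of the induced path of marginals. The second derivative of the functional at $t=0$ is nonnegative. By Lemma 3 it is at most $\operatorname{Var}_\mu g-(1-w-\alpha)\mathcal F$. Hence $\mathcal F\le(2/\delta)\operatorname{Var}_\mu g$.

Along this path $\frac d{dt}\langle g\rangle=\operatorname{Var}_\mu g$, so (13) gives

$$\operatorname{Var}_\mu g\le\frac2\delta\operatorname{Var}_{p_\mu}g.$$

It remains to take $g=h\cdot y$ and $g=|y|^2$ and to use (14). $\square$

### 2.3 Averaging over rotations

#### 2.3.1 The first moment

Fix $u$ and a family $p$ with $s>0$, and let $V$ be given by (10). Define $\phi$ and $\mathcal R$ with the shift $b=u-Om$. By the chain rule,

$$\partial\phi(p)\cdot(p_\mu-p)=\big\langle\ell\cdot O(x-m)+\tfrac\lambda2(|x-m|^2-r^2)\big\rangle_\mu.$$

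Consequently, every $\mu\ll p$ satisfies

$$D(\mu\|p)+\langle V(O(x-m))\rangle_\mu=G\big(O,u+O(m_\mu-m),\mu\big)+D(p_\mu\|p)+\mathcal R(p_\mu|p).\tag{17}$$

Define $\psi(\rho)=\ln\mathbb E\,e^{-V(Oy)}$ for any $y$ with $|y|=\rho$.

**Lemma 5.** *We have $|\psi(r)|\le C\sqrt N$. On the ball $|y|\le2\sqrt N$, the function $V$ is $3\sqrt N$-Lipschitz and satisfies $|V|\le CN$.*

*Proof.* The gradient $\nabla V$ is $1$-Lipschitz. Integration by parts and $\langle y\rangle_\nu=0$ give $\langle\nabla V\rangle_\nu=0$. Thus $|\nabla V(y)|\le|y|+r$, which proves the Lipschitz bound.

The potentials of $\nu$ and $\gamma_s$ have Hessians at least $\delta\mathbb 1$. By the Poincaré inequality, which is (25) with $c=0$, both measures satisfy $\operatorname{Var}|y|^2\le4r^2/\delta$. Both therefore give mass at least $1/2$ to the shell $\big||y|-r\big|\le B$.

The ratio of the $\nu$-mass to the $\gamma_s$-mass of the shell lies in $[1/2,2]$. It is also an average of $e^{\psi(|y|)}$ over the shell, where $|\psi(|y|)-\psi(r)|\le(2r+B)B$. This proves the bound on $\psi(r)$. The bound on $|V|$ follows from the other two. $\square$

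#### 2.3.2 Concentration and discretization

Let $f:SO(N)\to\mathbb R$ be $1$-Lipschitz in the Frobenius norm. By [20, Theorem 5.17],

$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-(N-2)t^2/24}.\tag{18}$$

For $t=C\sqrt{d\ln N}$ with $C$ large, the right-hand side is at most $N^{-7dN}$.

If $\mu$ is $L$-regular, then

$$|G(O,u,\mu)-G(O',u,\mu)|\le L\sqrt N\,\|O-O'\|_F.\tag{19}$$

Indeed, let $A$ be a matrix on the segment from $O'$ to $O$, and put $X=O-O'$. Since $y=x-m_\mu$ is centred, the derivative of $\langle H(u+Ay)\rangle_\mu$ in direction $X$ is

$$\big\langle(\nabla H(u+Ay)-\nabla H(u))\cdot Xy\big\rangle_\mu.$$

By the Cauchy–Schwarz inequality its modulus is at most $r\,L\|X\|_F$.

Let $\mathcal P_0$ be the set of families whose probabilities are multiples of $1/(Nd^2)$. Given $p$, round down the probabilities at each site, except for a largest one, which receives the remainder. This gives $p^\circ\in\mathcal P_0$ with

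$$p_i^\circ\le(1+1/N)\,p_i,\qquad\|p_i^\circ-p_i\|_{\rm TV}\le\frac1{Nd}.\tag{20}$$

Let $\mathcal U$ be a $1$-net of the ball of radius $9\sqrt N$, with at most $(1+18\sqrt N)^N$ points. Then $|\mathcal P_0\times\mathcal U|\le N^{6dN}$.

### 2.4 Proof of Theorem 1

#### 2.4.1 The lower bound

For $(p,u)\in\mathcal P_0\times\mathcal U$, let $X_{p,u}(O)$ be the minimum of $G(O,u,\mu)$ over all $(B+3)$-regular $\mu$ with marginals $p$. If $s=0$, it vanishes.

If $s>0$, put $y=x-m$ and $\hat y=ry/|y|$, choosing a fixed vector of length $r$ when $y=0$. By (17), Lemma 5 and the Gibbs variational principle, each admissible $\mu$ satisfies

$$G(O,u,\mu)=D(\mu\|p)+\langle V(Oy)\rangle_\mu\ge-\ln\langle e^{-V(O\hat y)}\rangle_p-3(B+3)\sqrt N.$$

Jensen's inequality now gives $\mathbb EX_{p,u}\ge-\psi(r)-C\sqrt N\ge-C\sqrt N$. By (18), (19) and a union bound, there is an event $\mathcal E_1$ of probability at least $1-N^{-2N}$ on which all $X_{p,u}$ are at least $-C\Delta$.

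Next let $\mu$ be any $B$-regular law, and let $|u|\le9\sqrt N$. Choose $u^\circ\in\mathcal U$ within distance $1$ of $u$. Apply to each spin, independently, the kernel of a maximal coupling between its marginal and the rounded marginal in (20). This produces $x^\circ$ with law $\mu^\circ$, marginals in $\mathcal P_0$, and $\langle|x-x^\circ|^2\rangle\le2$.

By the triangle inequality in $L^2$, the law $\mu^\circ$ is $(B+3)$-regular. By data processing, $D(\mu^\circ\|p_{\mu^\circ})\le D(\mu\|p_\mu)$. Together with (9), this gives $G(O,u^\circ,\mu^\circ)\le G(O,u,\mu)+C\sqrt N$. Hence, on $\mathcal E_1$,

$$G(O,u,\mu)\ge-C\Delta\qquad\text{for all }|u|\le9\sqrt N\text{ and all }B\text{-regular }\mu.\tag{21}$$

Finally, apply Lemma 4 with $b=0$, $\alpha=0$ and $q$ uniform. It shows that the minimum of $G(O,Om_\mu,\mu)$ over *all* $\mu$ is attained at a $B$-regular law. So (16) and (21) give the lower bound in (5) for every $p$.

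#### 2.4.2 The upper bound

*Step 1: a good state exists for rare rotations.* Fix $(p,u)\in\mathcal P_0\times\mathcal U$ with $|u|\le2\sqrt N$. Call $O$ *favourable* for this pair if some $B$-regular $\mu$ satisfies

$$D(p_\mu\|p)\le C\Delta,\qquad G\big(O,u+O(m_\mu-m),\mu\big)\le C\Delta.\tag{22}$$

We claim that this has probability at least $e^{-CN}$. If $s=0$, the choice $\mu=p$ works for every $O$.

If $s>0$, let $Z(O)=\langle e^{-V(O(x-m))}\rangle_p$. Lemma 5, Jensen's inequality and the $2$-regularity of $p$ give

$$\mathbb EZ=\langle e^{\psi(|x-m|)}\rangle_p\ge e^{-C\sqrt N},\qquad Z\le e^{CN}.$$

So the event $Z\ge\frac12\mathbb EZ$ has probability at least $e^{-CN}$. For large $N$ the same is true of its intersection with $\mathcal E_1$.

Take $O$ in this intersection. The Gibbs variational principle, (17) and (15) give

$$C\sqrt N\ge-\ln Z\ge\min_{\mu\ll p}\Big\{G\big(O,u+O(m_\mu-m),\mu\big)+\frac\delta2D(p_\mu\|p)\Big\}.$$

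By Lemma 4 a minimizer is $B$-regular. Its first term is at least $-C\Delta$ by (21), and its second term is nonnegative. This proves (22) and the claim.

*Step 2: typical rotations are close to favourable ones.* The distance to the favourable set is $1$-Lipschitz and vanishes with probability at least $e^{-CN}$. By (18), its expectation is at most $C$. A second use of (18), with a union bound, gives an event $\mathcal E_2$ of probability at least $1-N^{-2N}$. On it, every pair $(p,u)$ as above has a favourable $O'$ with $\|O-O'\|_F\le C\sqrt{d\ln N}$.

From now on let $O\in\mathcal E_1\cap\mathcal E_2$. This event has probability at least $1-N^{-N}$.

*Step 3: moving the centre.* Given $p\in\mathcal P_0$, choose $u\in\mathcal U$ with $|u-Om|\le1$. Take $O'$ from Step 2 and its state $\mu$ from (22). Put $u'=u+O'(m_\mu-m)$, so that $|u'|\le4\sqrt N$. By (19), $G(O,u',\mu)\le C\Delta$.

The centre we need is $Om_\mu=u'+h$. By Pinsker's inequality at each site,

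$$|h|\le1+2|m_\mu-m|\le1+2\sqrt{2D(p_\mu\|p)}\le C\sqrt\Delta.$$

Since $\nabla^2H\preceq w\mathbb 1$ and $\Phi$ is convex in $u$,

$$G(O,u'+h,\mu)\le2G(O,u',\mu)-G(O,u'-h,\mu)+w|h|^2.$$

We have $|u'-h|=|2u'-Om_\mu|\le9\sqrt N$, so (21) applies at $u'-h$. The right-hand side is therefore at most $C\Delta$.

Now define $\phi$ with $b=0$, and put $p'=p_\mu$. We have shown that for every $p\in\mathcal P_0$ there is a family $p'$ with

$$D(p'\|p)\le C\Delta,\qquad\Gamma_V[p']\le\phi(p')+C\Delta.\tag{23}$$

*Step 4: fixing the marginals exactly.* The function

$$\Gamma_V[p]-S(p)=\min_{p_\mu=p}\{\langle H(Ox)\rangle_\mu-S(\mu)\}$$

is convex and lower semicontinuous in $p$. It is therefore the Legendre transform of

$$\mathcal W(\theta)=\max_p\{\theta\cdot p+S(p)-\Gamma_V[p]\},\qquad\theta\cdot p=\sum_{i,a}\theta_i(a)p_i(a).$$

Fix $\theta$, and let $p^*$ maximize $T(p)=\theta\cdot p+S(p)-\phi(p)$. Apply (23) to the rounding of $p^*$. By (20), the resulting $p'$ satisfies $D(p'\|p^*)\le C\Delta+1$.

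The function $T$ is stationary at $p^*$ in all directions that preserve its support. Hence (15) gives

$$T(p')=T(p^*)-D(p'\|p^*)-\mathcal R(p'|p^*)\ge T(p^*)-C\Delta.$$

It follows that $\mathcal W(\theta)\ge T(p')-C\Delta\ge T(p)-C\Delta$ for every $p$. Therefore

$$\Gamma_V[p]-S(p)=\sup_\theta\{\theta\cdot p-\mathcal W(\theta)\}\le\phi(p)-S(p)+C\Delta.$$

This completes the proof of part (a).

#### 2.4.3 Continuous spins

Divide $[-1,1]$ into $d$ equal intervals, and let $\mathcal A$ be the set of their midpoints. Rounding maps any family $p$ to a family $p'$ on $\mathcal A$ and moves each spin by at most $1/d$. The conditional laws of $p_i$ on the intervals map $p'$ back to $p$, with the same bound on the displacement.

Apply these single-spin kernels to the trial states in (3). Data processing and (9) give $|\Gamma_V[p]-\Gamma_V[p']|\le N/d$. By (9), the two values of $\Phi$ also differ by at most $N/d$. The total error is thus at most $2N/d+C\sqrt{dN\ln N}$. Choosing $d=\lceil(N/\ln N)^{1/3}\rceil$ proves part (b). $\square$

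## 3 Applications

### 3.1 Pair interactions: the ring series

Let $K=O^{\mathsf T}K_0O$, where $K_0$ is symmetric with spectrum in an interval of length $w<1$. Let $c_n$ be the free cumulants of its empirical spectral law. As in [6], we write $\Gamma^K$ for the transform (2) with energy $-\frac12\sum_{i\ne j}K_{ij}x_ix_j$.

**Corollary 6.** *With probability at least $1-2N^{-N}$, for all $(m,v)$ with $\Gamma_0[m,v]<\infty$,*

$$\Big|\Gamma^K[m,v]-\Gamma_0[m,v]+\frac12\sum_{i\ne j}K_{ij}m_im_j+N\sum_{n\ge2}\frac{c_n}{2n}s^n\Big|\le C\epsilon_N.$$

*The series converges absolutely.*

This is the ring formula of [5, 6], with the signs fixed by (2). The normalized sums over simple cycles are replaced by their large-$N$ values, the free cumulants [5, Theorem 1].

*Proof.* Shifting $K_0$ by a multiple of the identity does not change the statement, so let its spectrum lie in $[-w/2,w/2]$. Take $H(z)=-\frac12z^{\mathsf T}K_0z$, and put $g(\zeta)=\frac1N\operatorname{tr}(\zeta-K_0)^{-1}$.

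We apply Lemma 2 and undo the normalization (7). The measure $\nu$ is Gaussian with covariance $(1/s-\lambda-K_0)^{-1}$, and $|\lambda|\le w/2$. So $R=-\lambda$ solves $g(1/s+R)=s$, the equation defining the $R$-transform.

We next show that its series converges for $|t|<1/w$; compare [11, Proposition A.1]. For $|\zeta|>w/2$, the map $a\mapsto1/(\zeta-a)$ sends the disc $|a|\le w/2$ onto a disc, which is convex. Hence $g(\zeta)=1/(\zeta-f(\zeta))$, with $f$ holomorphic and $|f|\le w/2$.

For $0<|t|<1/w$, choose $w/2<\rho<1/|t|-w/2$. By Rouché's theorem, the equation $R=f(1/t+R)$ has exactly one root in $|R|<\rho$, and this root is simple. It is bounded and holomorphic in $t$. Thus $R(t)=\sum_{n\ge1}c_nt^{n-1}$ converges for $|t|<1/w$, and $\lambda=-R(s)$. Integrating $\partial_s\Phi=N\lambda/2$ gives

$$\Phi(Om,s)=-\frac12m^{\mathsf T}Km-N\sum_{n\ge1}\frac{c_n}{2n}s^n.$$

Removing the diagonal of $K$ adds $\frac12\sum_iK_{ii}(m_i^2+v_i)$ to $\Gamma$. By (6), it remains to bound $\sum_i|K_{ii}-c_1|$. For each of the $2^N$ choices of signs, $\sum_i\pm(K_{ii}-c_1)$ is centred and $\sqrt N$-Lipschitz in $O$. By (18), all these sums are at most $C\sqrt{N\ln N}$ with probability at least $1-N^{-N}$. $\square$

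### 3.2 Higher-order interactions and their TAP equations

Theorem 1 applies to sums of tensor interactions of any orders, provided that $\|\nabla^2H\|$ is below a small absolute constant on the ball of radius $2\sqrt N$. To see this, multiply the part of $H$ of degree at least two by a smooth cutoff $\chi(|z|^2/N)$ that equals $1$ for $|z|^2\le N$ and $0$ for $|z|^2\ge4N$. This leaves the spin system unchanged and enlarges the Hessian bound by an absolute factor. The function $\Phi$ is then computed from the modified $H$.

Another example is $H(z)=\sum_ag_a(z_a)$, a generalized linear model with orthogonal design, when all $g_a''$ lie in one interval of length $w<1$. By Lemma 2 and the Gibbs variational principle, $\Phi$ reduces to one-dimensional integrals:

$$\Phi(u,s)=\max_{\ell,\lambda}\Big\{\frac{N\lambda s}2-\sum_a\ln\big\langle e^{-g_a(u_a+y)+\ell_ay+\lambda y^2/2}\big\rangle_{y\sim\mathcal N(0,s)}\Big\}.$$

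Because (5) is uniform, we can minimize over $p$. Let $H$ have width at most $w<1$, and let each $\pi_i$ have support $\mathcal A$. The $\pi_i$ may contain arbitrary external fields, even fields that depend on $O$.

**Corollary 7.** *The function $F(p)=D(p\|\pi)+\Phi(Om,s)$ has a unique minimizer $p^*$. It is the unique solution of*

$$p_i(a)\propto\pi_i(a)\exp\Big(-(O^{\mathsf T}\nabla_u\Phi)_i\,a-\frac{\partial_s\Phi}N(a-m_i)^2\Big),$$

*with the derivatives evaluated at $(Om,s)$. Let $\bar p$ be the marginals of the Gibbs measure. On the event of Theorem 1(a),*

$$|W[0,0]+F(p^*)|\le C\Delta,\qquad\sum_iD(\bar p_i\|p_i^*)\le C\Delta.$$

*Proof.* Use the normalization (7), absorbing the removed terms into $\pi$. By Lemma 3, $F-\delta D(\cdot\|\pi)$ is convex and finite. So $F$ is strictly convex, and its slope towards the interior is $-\infty$ at every boundary point. Its minimizer is therefore its unique interior critical point, which gives the equations.

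By the Gibbs variational principle, $-W[0,0]=\min_p\{D(p\|\pi)+\Gamma_V[p]\}$, and the minimum is attained at $\bar p$. Theorem 1 gives the first bound, and also $F(\bar p)-F(p^*)\le C\Delta$. By (15), this difference is at least $\delta D(\bar p\|p^*)$. $\square$

### 3.3 Ising model: sharpness of the range and of the error

At $w=1$ the uniform error is still $o(N)$ in probability. Indeed, replacing a normalized $H$ by $(1-\varepsilon)H$ changes each term in (5) by at most $\varepsilon N/2$. Ising spins show that the range cannot be extended further.

**Proposition 8.** *Let $\mathcal A=\{-1,1\}$, and let $\mathcal D_N$ be the supremum over $p$ of the left-hand side of (5).*

*(a) For $w>1$ and $H(z)=-\frac w2z_1^2$, there is $c>0$ such that $\mathcal D_N\ge cN$ with probability tending to one.*

*(b) For every $0<w<1$ there are $c>0$ and a rotationally invariant pair interaction such that, with probability at least $\frac12-o(1)$, its width is at most $w$ and $\mathcal D_N\ge c\sqrt N$.*

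*Proof.* For a set of sites $I$, let $p_i$ be uniform for $i\in I$, and freeze the other spins to $+1$. For a quadratic energy $-\frac12x^{\mathsf T}Kx$, the contribution of the mean cancels between $\Gamma_V$ and $\Phi$. By spin-flip symmetry, the remaining unconstrained Gibbs measure on $I$ has uniform marginals. The signed error is thus

$$e(I)=-\ln\Big\langle\exp\Big(\frac12\sum_{i,j\in I}K_{ij}x_ix_j\Big)\Big\rangle_p-\Phi(0,|I|/N).\tag{24}$$

(a) Let $o$ be the first row of $O$, and let $I$ contain the $\lfloor\alpha N\rfloor$ sites with the largest $|o_i|$. Write $o$ as a normalized Gaussian vector. Then $N\sum_io_i^4\to3$, and $\sum_{i\in I}o_i^2$ converges to a continuous function of $\alpha$ that exceeds $\alpha$ on $(0,1)$. Choose $\alpha<1/w$ such that this limit exceeds $1/w$.

Dropping the constraints in (4) gives $\Phi(0,|I|/N)\ge\frac12\ln(1-w\alpha)$. We use $\frac w2z^2\ge t\sqrt Nz-Nt^2/(2w)$ and $\ln\cosh z\ge z^2/2-z^4/12$. The logarithm in (24) is then at least

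$$\frac{Nt^2}2\Big(\sum_{i\in I}o_i^2-\frac1w\Big)-\frac{N^2t^4}{12}\sum_io_i^4.$$

For a small fixed $t$ this is at least $cN$.

(b) Let $K$ be a GOE matrix with entry variances $\beta^2(1+\delta_{ij})/N$, where $0<4\beta<w$. Its spectral width tends to $4\beta$. Let $I_+$ and $I_-$ contain the $\lfloor N/2\rfloor$ sites with the largest and the smallest diagonal entries. By (24),

$$e(I_-)-e(I_+)=\frac12\Big(\sum_{i\in I_+}K_{ii}-\sum_{i\in I_-}K_{ii}\Big)+Y_+-Y_-,$$

where $Y_\pm$ are the logarithms in (24) with the diagonal removed. The first term is $(1+o(1))\beta\sqrt{N/\pi}$ in probability. Given the diagonal, $Y_+$ and $Y_-$ are independent and identically distributed. So $Y_+\ge Y_-$ with probability at least $1/2$. $\square$

## 4 Discussion

For spins in $[-1,1]$ and a randomly rotated interaction of width below $1$, the interaction part of the free energy depends on the spins only through their means and their average variance, up to the errors in Theorem 1. Fixing further single-spin cumulants changes only the free part $\Gamma_0$. The ring formula is the quadratic case of this statement.

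### 4.1 Scope of the applications

Corollary 7 reduces the spin system to a strictly convex variational problem, which involves only the log-concave measure $\nu$. This may be a useful basis for message passing with higher-order interactions.

The hypothesis is invariance under the full orthogonal group. Extensive-rank matrix factorization has a smaller symmetry group and is not covered. Neither are unbounded spins, including the spherical ones.

### 4.2 Open theoretical questions

Our estimates concern the free energy itself. We make no claim about the convergence of its full Taylor series at finite $N$. It would be interesting to relate the expansion of $\Phi$ to the tensor cumulants of [21].

Proposition 8 shows that the condition on $w$ is optimal for the class as a whole, but a particular interaction may satisfy the formula in a larger range. We also do not know whether the factor $\sqrt{\ln N}$, which comes from the discretization, can be removed, or what the best rate is for continuous spins.

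## Appendix: The Hessian of the Gaussian free energy

We prove Lemma 2. The argument works for all $0<s<1/w$.

**A variance inequality.** Let $\nu\propto e^{-U}$, with $U$ smooth and $\nabla^2U$ bounded and at least $\kappa\mathbb 1$, where $\kappa>0$. For every polynomial $g$ and every $c\in\mathbb R$,

$$\operatorname{Var}_\nu g\le\kappa^{-1}\langle|\nabla g-c\nabla U|^2\rangle_\nu+c^2N.\tag{25}$$

This is a variant of the dimensional Brascamp–Lieb inequalities of [22, 23], and we use their method. Let $\mathcal L=\operatorname{tr}\nabla^2-\nabla U\cdot\nabla$, and let $f$ be smooth with compact support. Integration by parts and Bochner's identity give

$$-\langle g\mathcal Lf\rangle=\langle(\nabla g-c\nabla U)\cdot\nabla f\rangle+c\langle\operatorname{tr}\nabla^2f\rangle,$$

$$\langle(\mathcal Lf)^2\rangle=\langle\nabla f\cdot\nabla^2U\nabla f\rangle+\langle\|\nabla^2f\|_F^2\rangle\ge\kappa\langle|\nabla f|^2\rangle+\frac1N\langle\operatorname{tr}\nabla^2f\rangle^2.$$

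The functions $\mathcal Lf$ are dense in the mean-zero subspace of $L^2(\nu)$ [24]. The Cauchy–Schwarz inequality therefore gives (25).

**Existence of the minimizer.** For $\kappa>0$, consider the law proportional to $e^{-U}$ with

$$U(z)=H(z)-h\cdot z+\tfrac\kappa2|z|^2,$$

and let $\Lambda_H(h,\kappa)=\ln\int e^{-U}dz$. This function is strictly convex and grows quadratically in $h$. So there is a unique $h$ for which the mean is $u$, and it depends continuously on $\kappa$.

By (25), the total variance is at most $N/\kappa$. It is at least $N/(\kappa+w)$ by the Cauchy–Schwarz inequality, because

$$\langle(z-u)\cdot\nabla U\rangle=N,\qquad\langle|\nabla U|^2\rangle=\langle\operatorname{tr}\nabla^2U\rangle\le N(\kappa+w).$$

Hence it equals $Ns$ for some $\kappa\in[1/s-w,1/s]$. Let $\nu$ be the corresponding law of $y=z-u$. At any other admissible $\nu'$, the functional in (4) is larger by $D(\nu'\|\nu)$. So $\nu$ is the minimizer.

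With $\tau=\frac12(|u|^2+r^2)$, we obtain

$$\Phi=\Lambda_H^*-\Lambda_0^*,\qquad\Lambda_H^*(u,\tau)=\sup_{h,\kappa}\{h\cdot u-\kappa\tau-\Lambda_H(h,\kappa)\}.$$

The covariance of $(z,|z|^2/2)$ is nondegenerate, so $\Phi$ is smooth by the inverse function theorem. Its gradient in $(u,\tau)$ is $(h-u/s,\ 1/s-\kappa)$. Thus $\lambda=1/s-\kappa\in[0,w]$ and $\ell=h-\kappa u$. This gives (10), where the constant is identified by averaging under $\nu$.

**The upper bound in (11).** For each $\xi$, the expression in (8) has Hessian at most $w\mathbb 1$ in $(u,r)$. An infimum of concave functions is concave, so $\Phi-\frac w2(|u|^2+r^2)$ is concave.

**The lower bound in (11).** We have $\nabla U=y/s+\nabla V$. Integration by parts gives $\langle\nabla V\rangle_\nu=0$ and $\langle y\cdot\nabla V\rangle_\nu=0$.

By (7), $\nabla H(z)-\nabla H(z')=A(z-z')$ for a symmetric matrix $A$ with $0\preceq A\preceq w\mathbb 1$. Hence

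$$|\nabla H(z)-\nabla H(z')|^2\le w\,(\nabla H(z)-\nabla H(z'))\cdot(z-z').$$

Average this over two independent samples, using $\nabla H(u+y)=\ell+\lambda y+\nabla V$. The result is

$$\langle|\nabla V|^2\rangle_\nu\le\lambda(w-\lambda)r^2=\kappa\eta r^2.$$

Now apply (25) to $g=e\cdot y+\frac k2|y|^2$, where $e\in\mathbb R^N$, with $c=st$. The vector fields $e$, $y$ and $\nabla V$ are orthogonal in $L^2(\nu)$, so

$$\operatorname{Var}_\nu g\le\frac{|e|^2}\kappa+r^2\Big(\frac{(k-t)^2}\kappa+t^2s(1+s\eta)\Big).$$

Minimizing over $t$ gives

$$\operatorname{Var}_\nu g\le\frac{|e|^2}\kappa+\frac{k^2r^2}{\kappa'},\qquad\kappa'=\kappa+\frac1{s(1+s\eta)}\ge\kappa+\frac1s-\eta.$$

The Hessian of $\Lambda_H^*$ is the inverse covariance of $(z,|z|^2/2)$. Along a path that is affine in $(u,\tau)$, its second derivative is therefore

$$\sup_{e,k}\big\{2(e\cdot\dot u+kr\dot r)-\operatorname{Var}_\nu g\big\}\ge\kappa|\dot u|^2+\kappa'\dot r^2.$$

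For $\Lambda_0^*$ the variance is $s|e|^2+k^2r^2s/2$, and the supremum equals $(|\dot u|^2+2\dot r^2)/s$. Subtracting gives

$$\ddot\Phi\ge-\lambda(|\dot u|^2+\dot r^2)-\eta\dot r^2.$$

By (12), this is the lower bound in (11). $\square$
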